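# Stronger Weight Decay need not lower the rank: the possible spectra of two-layer ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the spectrum of the hidden weight matrix $V$ of a two-layer ReLU network can change as the Weight Decay (WD) on $V$ increases, and we give a complete answer for any finite grid of decay strengths. Nonzero positive semidefinite matrices $G_1,\dots,G_K$ occur as $V^\top V$ at the global minimizers, for a single dataset, if and only if their traces strictly decrease. Thus WD shrinks the Frobenius norm and obeys no other law, and every sequence of ranks or stable ranks is possible. On the same dataset, a wide network trained from a random initialization reaches the prescribed matrices, by gradient flow or by mini-batch SGD with small steps. Rank growth also occurs for Gaussian inputs labeled by one ReLU neuron, where increasing WD can raise the stable rank from almost $1$ to almost $n-1$ in dimension $n$.

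## 1 Introduction

A two-layer ReLU network $\phi_\theta(x)=U\sigma(Vx+b)$, with $U\in\mathbb R^{1\times m}$, $V\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, is trained with WD by minimizing

$$
\mathcal L(\theta)=\frac1{2N}\sum_{i=1}^N(\phi_\theta(x_i)-y_i)^2+\frac{\mu_U}2\|U\|^2+\frac{\mu_V}2\|V\|_F^2+\frac{\mu_b}2\|b\|^2. \tag{1}
$$

Chen, Yi and Yang (2024) prove that $V$ lies within $\mathcal O(B\varepsilon/\mu_V)$ of a rank-one matrix if the gradient of every batch of size $B$ has norm at most $\varepsilon$. In their experiments they fix $\mu_U$ and $\mu_b$, run $\mu_V$ through a grid, and record the singular values and the stable rank $r_s(V)=\|V\|_F^2/\|V\|_2^2$. The stable rank falls towards one as $\mu_V$ grows.

Similar trends are reported by Yunis et al. (2024) and predicted by Galanti et al. (2022). For two-layer linear networks with whitened inputs the trend is a theorem, since WD then soft-thresholds singular values. For ReLU networks, the results in Table 1 give upper bounds that improve with the decay strength. A decreasing upper bound, however, does not compare the networks obtained at two strengths.

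This leaves a basic question about the experiment of Chen, Yi and Yang. **If the data are fixed and $\mu_V$ runs through a grid, which sequences of spectra can appear?**

*Table 1: Results on the rank and the decay strength $\mu$.*

| Paper | Network | Point studied | Result |
|---|---|---|---|
| Galanti et al. (2022) | General | Late SGD iterate, step $\eta$ | Approximate rank $\mathcal O(B/(\eta\mu))$ |
| Zangrando et al. (2024) | Feedforward | Critical point | Distance to low rank $\mathcal O(\text{cluster variation}/\mu)$ |
| Chen, Yi and Yang (2024) | Two-layer ReLU | Small batch gradients | Distance to rank one $\mathcal O(B\varepsilon/\mu)$ |
| Kuzborskij and Abbasi-Yadkori (2025) | Homogeneous | Critical point | Harmonic mean of $\sqrt{r_s}$ over layers $\mathcal O(\mu^{-1/2})$ |
| **This paper** | Two-layer ReLU | Global minimizer, limit of training | All possible sequences of $V^\top V$ |

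We prove three results.

- **The trace is the only constraint.** Theorem 2.3 characterizes the possible sequences of matrices $V^\top V$. Subject to a decreasing trace, all singular values and right singular vectors of $V$ can be prescribed exactly at every grid point.
- **Training finds these spectra.** Theorem 2.5 and Corollary 2.6 give the same conclusion for gradient flow and small-step SGD. Convergence to the global minimum is proved rather than assumed. Theorem 2.7 treats a single coefficient shared by all parameters.
- **WD can raise the rank on Gaussian data.** In Theorem 3.3 the labels come from one neuron. Weak decay gives a nearly rank-one matrix, and stronger decay gives nearly full stable rank.

### 1.1 Discussion of related works

The closest negative results concern a single regularization regime. Timor, Vardi and Shamir (2023) show that unregularized gradient flow on ReLU networks can miss low-rank solutions. Ardeshir, Hsu and Sanford (2023) show that minimum-norm interpolants can be multivariate even when a ridge function fits the data. Xu et al. (2026) describe how neurons align during training at a fixed decay strength. We know of no earlier description of the spectra that can occur jointly at several strengths. Our results are compatible with Table 1, since those bounds may be slack and quantities such as $\varepsilon$ change with $\mu_V$.

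For the Lasso, the support is known to be non-monotone along the regularization path, and it can change exponentially often (Mairal and Yu, 2012). There the dictionary can be chosen freely. Here it consists of all ReLU neurons in a fixed dimension, so the data must also exclude every unwanted neuron. The aim of prescribing a whole curve follows Chen, Min, Belkin and Karbasi (2021), who do so for the risk of linear regression.

Several of our tools are standard. The relation between WD and an $\ell_1$ penalty on neurons is from Neyshabur, Tomioka and Srebro (2015), and the formulation with measures is as in Bach (2017). Sums of ridge functions were used to form bumps by Lapedes and Farber (1987). The argument that a neuron violating optimality must grow is from Chizat and Bach (2018). The passage from the flow to SGD is the usual stochastic approximation argument (Benaïm, Hofbauer and Sorin, 2005).

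## 2 Spectra along the Weight Decay path

### 2.1 Setup

Throughout, $n\ge2$ and all decay coefficients are positive. Write $\tilde x=(x,1)$, and let the $j$-th neuron have output weight $u_j$ and input weights $w_j=(v_j,b_j)$. For a single neuron $w=(v,b)$, define

$$
M=\operatorname{diag}(\mu_VI_n,\mu_b),\qquad \Lambda(w)=\sqrt{\mu_U\,w^\top Mw},\qquad
\psi_\theta(w)=\frac1N\sum_i\big(y_i-\phi_\theta(x_i)\big)\sigma(w\cdot\tilde x_i).
$$

The penalty on neuron $j$ is at least $|u_j|\Lambda(w_j)$, with equality when $\mu_Uu_j^2=w_j^\top Mw_j$.

A *slope* of a sum $\sum_ic_i\sigma(w\cdot\tilde x_i)$ at $w$ is a vector $\sum_ic_id_i\tilde x_i$, where $d_i=1$ if $w\cdot\tilde x_i>0$, $d_i=0$ if $w\cdot\tilde x_i<0$, and $d_i\in[0,1]$ otherwise. Every slope $g$ of $\psi_\theta$ at $w$ satisfies $g\cdot w=\psi_\theta(w)$.

A *gradient flow* is a locally absolutely continuous curve satisfying, for almost every $t$,

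$$
\dot u_j=\psi_\theta(w_j)-\mu_Uu_j,\qquad \dot w_j=u_jg_j-Mw_j,\qquad g_j\text{ a slope of }\psi_\theta\text{ at }w_j. \tag{2}
$$

This includes all Clarke subgradient flows. We call $\theta$ *critical* if the right-hand side of (2) vanishes for some choice of slopes.

**Lemma 2.1.** *Every global minimizer is critical. At a critical point,*

$$
\mu_Uu_j=\psi_\theta(w_j),\qquad \mu_Uu_j^2=w_j^\top Mw_j,\qquad |\psi_\theta(w_j)|=\Lambda(w_j).
$$

*Every gradient flow satisfies $\frac{d}{dt}\mathcal L=-|\dot\theta|^2$, is bounded, and has only critical limit points.*

### 2.2 Spectra of global minimizers

We first record the constraint that WD does impose.

**Lemma 2.2.** *Fix the data, the width, $\mu_U$ and $\mu_b$. Let $V$ and $V'$ belong to global minimizers for $\mu_V=\mu$ and $\mu_V=\mu'>\mu$. Then $\|V'\|_F\le\|V\|_F$, and the inequality is strict unless $V=0$.*

Our main result says that there is no other constraint.

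**Theorem 2.3.** *Fix $\mu_U,\mu_b>0$ and $0<\mu_1<\dots<\mu_K$. Let $G_1,\dots,G_K$ be nonzero positive semidefinite $n\times n$ matrices. The following are equivalent.*

1. *$\operatorname{tr}G_1>\dots>\operatorname{tr}G_K$.*
2. *There are a dataset and a width such that, for each $k$, some global minimizer of (1) with $\mu_V=\mu_k$ has $V^\top V=G_k$.*
3. *There is a dataset with $\mathcal O(n^3K^2)$ distinct samples such that, for each $k$ and every width $m\ge n$, every global minimizer of (1) with $\mu_V=\mu_k$ has $V^\top V=G_k$.*

Rank and stable rank depend only on $V^\top V$ divided by its trace. Rescaling the targets therefore gives the following.

**Corollary 2.4.** *On any finite grid of values of $\mu_V$, every sequence of ranks in $\{1,\dots,n\}$ is attained by the global minimizers for some dataset. So is every sequence of stable ranks in $[1,n]$.*

For example, the stable rank can alternate between $1$ and $n$ any number of times. At a fixed width, the set of minimizers is upper semicontinuous in the data, so the stable ranks persist up to a small error on an open set of datasets. Dividing the labels by $c$ and $\mu_U$ by $c^2$ divides the minimizing $V$ by $c$. The same ranks therefore occur with labels in $[-1,1]$ and a smaller $\mu_U$.

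The construction has two ingredients. Triples of nearby samples create sharp peaks of $\psi_\theta$, which confine all nonzero neurons to a finite list of directions. The list contains one group of directions for each $G_k$. A sample at the origin then makes the groups compete, and the peak heights are chosen so that group $k$ wins at $\mu_k$.

### 2.3 Spectra reached by training

The prescribed matrices are also the ones that training produces.

**Theorem 2.5.** *The dataset in Theorem 2.3(3) can be chosen with the following additional property. Let the entries of $\theta(0)$ be independent centered Gaussians with a common variance in $(0,1/m]$. With probability tending to one as $m\to\infty$, for each $k$, every gradient flow from $\theta(0)$ with $\mu_V=\mu_k$ satisfies*

$$
\mathcal L(\theta(t))\to\min\mathcal L,\qquad V(t)^\top V(t)\to G_k .
$$

For SGD, we draw batches of any fixed size independently and uniformly, and use any fixed value of $\sigma'(0)$ in $[0,1]$.

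**Corollary 2.6.** *Fix an initialization in the event of Theorem 2.5 and $\delta>0$. For every sufficiently large $T$ and each $k$, the SGD iterate with $\mu_V=\mu_k$ after $\lfloor T/\eta\rfloor$ steps of size $\eta$ satisfies $\|V^\top V-G_k\|_F\le\delta$ with probability tending to one as $\eta\to0$.*

Non-monotonicity does not rely on having three separate coefficients.

**Theorem 2.7.** *Let $\mu>0$, and let $\Gamma_1,\dots,\Gamma_K$ be positive semidefinite matrices of trace one. There are $\mu_1<\dots<\mu_K$ arbitrarily close to $\mu$, and positive multiples $G_k$ of $\Gamma_k$, for which the conclusions of Theorems 2.3(3) and 2.5 hold with $\mu_U=\mu_V=\mu_b=\mu_k$.*

## 3 Rank growth on Gaussian data

### 3.1 Preliminaries

The datasets of Section 2 are designed for their purpose. We now take i.i.d. samples from

$$
x=(\varsigma t,R\zeta),\qquad y=\sigma(t),\qquad (t,\zeta)\sim\mathcal N(0,I_n), \tag{3}
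$$

where $t\in\mathbb R$ and $R>0$. For $\varsigma>0$, the label is the output $\sigma(x_1)/\varsigma$ of a single neuron, where $x_1$ denotes the first coordinate.

For a signed measure $\nu$ on $\Sigma=\{w:\Lambda(w)=1\}$, put

$$
\phi_\nu(x)=\int\sigma(w\cdot\tilde x)\,d\nu,\qquad
J(\nu)=\tfrac12\mathbb E(\phi_\nu(x)-y)^2+\|\nu\|,\qquad
G(\nu)=\mu_U\int vv^\top d|\nu| ,
$$

where $\|\nu\|$ is the total variation. The data distribution enters $J$ only through its *moments* $\mathbb Ey^2$, $\mathbb E\,y\sigma(w\cdot\tilde x)$ and $\mathbb E\,\sigma(w\cdot\tilde x)\sigma(w'\cdot\tilde x)$, for $w,w'\in\Sigma$.

**Lemma 3.1.** *If $m>N$, every global minimizer of (1) has $V^\top V=G(\nu)$ for a minimizer $\nu$ of the empirical functional $J$. If the moments of a sequence of distributions converge uniformly to those of a limit distribution, and $\nu_i$ are corresponding minimizers, then a subsequence of $G(\nu_i)$ converges to $G(\nu)$ for a minimizer $\nu$ of the limit problem.*

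**Lemma 3.2.** *Suppose that*

$$
\sqrt{\mu_U\mu_V}<\frac R{\sqrt{2\pi}}\min\Big\{\sqrt{\mu_U\mu_b},\frac1{\sqrt{2\pi}}\Big\}. \tag{4}
$$

*For the distribution (3) with $\varsigma=0$, there is $c>0$ such that every minimizer of $J$ has $G(\nu)=c\operatorname{diag}(0,I_{n-1})$.*

### 3.2 Stable rank under weak and strong decay

**Theorem 3.3.** *Fix $n\ge3$, $R>0$ and $\delta>0$, and draw $N$ samples from (3).*

1. *If the coefficients satisfy (4) and $\varsigma>0$ is sufficiently small, then, with probability tending to one as $N\to\infty$, every global minimizer of every width $m>N$ has $r_s(V)\ge n-1-\delta$.*
2. *For every $\varsigma>0$ there is $\lambda_1>0$ with the following property. If the coefficients satisfy $\sqrt{\mu_U\mu_V}\le\lambda_1$, then, with probability tending to one, every global minimizer of every width has $r_s(V)\le1+\delta$.*

For instance, (4) holds when $R=3$ and all three coefficients equal $0.1$. Lowering $\mu_V$ alone, or all three coefficients together, then takes the stable rank from almost $n-1$ to almost $1$. Weak decay can afford the large weight needed on the informative coordinate. Stronger decay cannot, and it spreads the neurons over the other coordinates to approximate the mean label.

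## 4 Discussion

Increasing the decay on $V$ always decreases $\|V\|_F$, but it implies nothing about the shape of the spectrum. This holds at global minimizers and at limits of training from a random start. A theorem explaining the decreasing rank curves seen in experiments must therefore use properties of the data, and Theorem 3.3 shows that Gaussian inputs with a rank-one teacher are not enough.

Our construction repeats samples and uses large labels, and the width needed in Theorem 2.5 may be very large. That theorem also uses random initial biases, whereas Chen, Yi and Yang start the biases at zero. For a shared coefficient, we prescribe the normalized matrices but not the grid or the traces. It remains open to characterize that case fully, and to find checkable conditions on the data under which the stable rank is monotone.

## A Appendix

### A.1 Proofs of the lemmas in Section 2

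The right-hand side of (2) is an upper semicontinuous map with nonempty compact convex values. We use two standard facts about such maps (Aubin and Cellina, 1984, Sections 1.4 and 2.1). Local solutions exist. A uniform limit of uniformly Lipschitz curves, whose position–velocity pairs approach the graph of the map, is a solution.

**Proof of Lemma 2.1.** The Clarke subdifferential is the convex hull of the limits of gradients taken where all $w_j\cdot\tilde x_i\ne0$. Its negative is therefore contained in the right-hand side of (2), and minimizers are critical.

At a critical point, $\mu_Uu_j=\psi_\theta(w_j)$ and $Mw_j=u_jg_j$. Hence $w_j^\top Mw_j=u_j\psi_\theta(w_j)=\mu_Uu_j^2$, which gives all three identities.

An absolutely continuous function has zero derivative almost everywhere on its zero set. The chain rule thus holds almost everywhere along (2), whatever the choice of slopes, and gives $\frac d{dt}\mathcal L=-|\dot\theta|^2$. Since $\mathcal L$ is coercive, the flow is bounded and exists for all time.

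Suppose $t_i\to\infty$ and $\theta(t_i)\to\theta^*$. As $\dot\theta\in L^2$, there are $t_i'\in[t_i,t_i+1]$ at which (2) holds, with $\dot\theta(t_i')\to0$ and $\theta(t_i')\to\theta^*$. The graph of the map is closed, so $\theta^*$ is critical. ∎

**Proof of Lemma 2.2.** Adding the two optimality inequalities gives $(\mu'-\mu)(\|V\|_F^2-\|V'\|_F^2)\ge0$. If the norms agree, the first minimizer minimizes both objectives. By Lemma 2.1, $\mu_U\|U\|^2-\mu_b\|b\|^2$ then equals both $\mu\|V\|_F^2$ and $\mu'\|V\|_F^2$. Hence $V=0$. ∎

### A.2 Construction of the dataset

The theorems of Section 2 follow from one proposition, in which $F$ is a large parameter.

**Proposition A.1.** *Fix $\lambda_0>0$ and positive semidefinite matrices $\Gamma_1,\dots,\Gamma_K$ of trace one. Suppose that for every large perfect square $F$ we are given distinct numbers $s_k>0$, real numbers $\rho_k$, and triples $(\mu_U^k,\mu_V^k,\mu_b^k)$ in a fixed compact subset of $(0,\infty)^3$ with $\mu_U^k\mu_b^k\ge\lambda_0^2$. Put $P_k(s)=\sqrt{\mu_U^k(\mu_b^k+\mu_V^ks)}$, and assume that*

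$$
s_k=\mathcal O(1/F),\qquad P_l(s_k)=\lambda_0+\mathcal O(1/F),\qquad \rho_k=\lambda_0/2+\mathcal O(1/F)\qquad\text{for all }k,l, \tag{5}
$$

$$
\rho_l-\rho_k<P_l(s_k)-P_k(s_k)\qquad\text{for all }l\ne k. \tag{6}
$$

*Define*

$$
F_k=F-F^{3/2}(\rho_k-\lambda_0/2),\qquad G_k=\frac{\mu_U^ks_kF_k}{P_k(s_k)}\,\Gamma_k .
$$

*For large $F$, there is a dataset on which the conclusions of Theorems 2.3(3) and 2.5 hold with the $k$-th triple and $G_k$, for every $k$.*

**Proof.** We choose first $F$ large, then a peak width $\epsilon<1/2$ small, and finally $N$ large. Each choice meets finitely many requirements. By (5), $F_k=F+\mathcal O(\sqrt F)>0$. From Step 3 on we work with the $k$-th triple and omit its index.

**Step 1: the directions.** Take spectral decompositions $\Gamma_k=\sum_{a\in\mathcal A_k}\gamma_ae_ae_a^\top$ with $\gamma_a>0$, and let $\mathcal A$ be the disjoint union of the sets $\mathcal A_k$. Choose the signs so that all the unit vectors $e_a$ lie in one open half-space. For $a\in\mathcal A_k$, put

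$$
z_a=\sqrt{s_k}\,e_a,\qquad \omega_a=(z_a,1).
$$

The $z_a$ are distinct, and there is a point $x_\dagger$ with $z_a\cdot x_\dagger\le-2$ for all $a$. The target networks are

$$
\phi_k(x)=\sum_{a\in\mathcal A_k}F_k\gamma_a\,\sigma(\omega_a\cdot\tilde x).
$$

They satisfy $\phi_k(0)=F_k$ and $\phi_k(x_\dagger)=0$.

**Step 2: the samples.** Let $H=20n|\mathcal A|$. For each $a$, choose generic points $\xi_{a,1},\dots,\xi_{a,H}$ on the hyperplane $z_a\cdot\xi=-1$. Then any $n$ of them are linearly independent, and none lies on the hyperplane of another index. Fix $\kappa>0$ such that, for every $a$, any $n$ of these points satisfy $\max|d\cdot\xi|\ge\kappa|d|$ for all $d\in\mathbb R^n$. Define

$$
\begin{aligned}
T_a(w)&=\frac1H\sum_{h=1}^H\Big(|b|-\frac{|w\cdot\tilde\xi_{a,h}|}\epsilon\Big)_+\\
&=\frac1{H\epsilon}\sum_{h=1}^H\Big[\sigma(w\cdot\tilde\xi_{a,h}+\epsilon b)-2\sigma(w\cdot\tilde\xi_{a,h})+\sigma(w\cdot\tilde\xi_{a,h}-\epsilon b)\Big].
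\end{aligned} \tag{7}
$$

We call the summands in the first line *hats*. The function $T_a$ is even, and $0\le T_a\le|b|$.

Let $p=F^{-3/2}$, and let $N$ be a large multiple of $1/p$. The dataset has three parts.

- For every $\xi=\xi_{a,h}$, there are three *marker* samples. Their inputs are $\xi/(1+\epsilon)$, $\xi$ and $\xi/(1-\epsilon)$. Their labels are $N\alpha_a/(H\epsilon)$ times $1+\epsilon$, $-2$ and $1-\epsilon$, respectively. The heights $\alpha_a$ are defined in (9).
- There are $pN$ samples with input $0$ and label $F+\lambda_0/(2p)$.
- The remaining fraction $p_\dagger$ of the samples has input $x_\dagger$ and label $0$.

The number of distinct samples is at most $3H|\mathcal A|+2=\mathcal O(n^3K^2)$. For a network $\phi$, equation (7) gives

$$
\psi(w)=\sum_a\alpha_aT_a(w)+\rho(\phi)\sigma(b)-E_\phi(w)-p_\dagger\phi(x_\dagger)\sigma(w\cdot\tilde x_\dagger), \tag{8}
$$

where

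$$
\rho(\phi)=\frac{\lambda_0}2+p\,(F-\phi(0)),\qquad E_\phi(w)=\frac1N\sum_{\text{markers }x}\phi(x)\sigma(w\cdot\tilde x).
$$

Note that $\rho(\phi_k)=\rho_k$ and that $E_\phi$ does not involve the labels. We may therefore set

$$
\alpha_a=P_k(s_k)-\rho_k+E_{\phi_k}(\omega_a)\qquad(a\in\mathcal A_k). \tag{9}
$$

For large $N$, the last term is at most $1/F$. Thus $\alpha_a=\lambda_0/2+\mathcal O(1/F)$, and we may assume $0.45\lambda_0\le\alpha_a\le0.55\lambda_0$.

**Step 3: the peaks.** Let

$$
\Omega_a=\{w:b>0,\ T_a(w)>(n-1)b/H\},\qquad \Omega=\bigcup_a\Omega_a .
$$

On $\Omega_a$, at least $n$ hats of $T_a$ are positive. Since $w\cdot\tilde\xi_{a,h}=b\,(v/b-z_a)\cdot\xi_{a,h}$, this gives $|v/b-z_a|<\epsilon/\kappa$. For small $\epsilon$, every $w\in\Omega_a$ therefore satisfies

$$
|w\cdot\tilde\xi_{a',h}|>\epsilon b\ \ (a'\ne a),\qquad w\cdot\tilde x_\dagger<0,\qquad |w|\le2b,\qquad \Lambda(w)\le2\lambda_0b. \tag{10}
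$$

In particular, for $a'\neq a$ the function $T_{a'}$ and its slopes vanish on $\Omega_a$. Also $T_{a'}(\omega_a)=\mathbf 1\{a=a'\}$.

Put $\Psi(w)=\sum_a\alpha_aT_a(w)+\frac{\lambda_0}2\sigma(b)\ge0$. Then

$$
\Psi\le(\lambda_0+\mathcal O(1/F))\,b\ \text{ on }\Omega,\qquad \Psi\le0.6\lambda_0|b|\le0.6\Lambda\ \text{ off }\Omega. \tag{11}
$$

The first bound follows from $T_a\le b$. For the second, if $b>0$ and $w\notin\Omega$, then $\sum_aT_a\le b/20$. If $b\le0$, evenness gives $\sum_aT_a\le|b|$.

**Step 4: bounds on a sublevel set.** Let $\mathcal D=\{\theta:\mathcal L(\theta)\le\mathcal L(0)+\sqrt F\}$. Expand the square loss and drop the quadratic terms at all inputs except the origin. This gives

$$
\mathcal L(\theta)-\mathcal L(0)\ge\sum_j\big(|u_j|\Lambda(w_j)-u_j\Psi(w_j)\big)+\frac p2\phi(0)^2-pF\phi(0).
$$

Let $X$ be the sum of $u_jb_j$ over the neurons with $u_j>0$ and $w_j\in\Omega$. Let $Y$ be the sum of $|u_j|\Lambda(w_j)$ over all other neurons. By (11), the sum over $j$ is at least $0.4Y-\mathcal O(1/F)X$. Moreover, $X\le|\phi(0)|+Y/\lambda_0$.

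For large $F$ and $\theta\in\mathcal D$, it follows that

$$
0.3Y+\frac p2\phi(0)^2-2pF|\phi(0)|\le\sqrt F .
$$

Since $pF^2=\sqrt F$, completing the square gives $|\phi(0)|\le5F$ and $Y\le10\sqrt F$. Hence $\sum_j|u_j|\Lambda(w_j)\le2\lambda_0X+Y=\mathcal O(F)$, uniformly in $m$, $\epsilon$ and $N$.

Throughout $\mathcal D$, we thus have $|\rho(\phi)-\lambda_0/2|\le6F^{-1/2}\le0.1\lambda_0$. For large $N$, we also have $|E_\phi|\le0.1\Lambda$, and all slopes of $E_\phi$ have norm at most $0.1\lambda_0$. Let $\psi^\circ$ denote (8) without its last term. Then

$$
\psi^\circ\ge-0.1\Lambda\ \text{ everywhere},\qquad \psi^\circ\le0.8\Lambda\ \text{ off }\Omega. \tag{12}
$$

On $\Omega_a$, by (10), the function $\psi$ and each of its slopes $g$ satisfy

$$
\psi(w)\ge0.1\lambda_0|w|,\qquad g=\alpha_ag_T+g',\qquad |g'|\le\lambda_0, \tag{13}
$$

where $g_T$ is a slope of $T_a$.

**Step 5: the critical points in $\mathcal D$.** By Lemma 2.1, each nonzero neuron of a critical point has $\psi(w_j)=\operatorname{sign}(u_j)\Lambda(w_j)\ne0$.

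If $\phi(x_\dagger)>0$, some neuron with $u_j>0$ is active at $x_\dagger$. It lies outside $\Omega$ by (10), so $\psi(w_j)\le0.8\Lambda(w_j)$, which is impossible. If $\phi(x_\dagger)<0$, some neuron has $u_j<0$, while $\psi\ge-0.1\Lambda$. This is also impossible. Hence $\phi(x_\dagger)=0$ and $\psi=\psi^\circ$. By (12), every nonzero neuron $(u,w)$ has $u>0$ and lies in some $\Omega_a$.

We claim that $w$ lies on the ray through $\omega_a$. Put $d=w/b-\omega_a$. Its last coordinate is zero, and $d\cdot\tilde\xi_{a,h}=w\cdot\tilde\xi_{a,h}/b$. By (7), every slope of a hat has nonpositive inner product with $d$. If the hat is positive, this inner product equals $-|d\cdot\tilde\xi_{a,h}|/\epsilon$. At least $n$ hats are positive, so (13) gives

$$
g\cdot d\le\Big(\lambda_0-\frac{0.45\lambda_0\kappa}{H\epsilon}\Big)|d| .
$$

On the other hand, criticality gives a slope $g=Mw/u$, whose norm is at most $\sqrt{\mu_U\|M\|_2}$. For small $\epsilon$, this forces $d=0$.

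Thus $\phi=\sum_ac_a\sigma(\omega_a\cdot\tilde x)$, where $c_a\ge0$ is the sum of $u_jb_j$ over the neurons on the ray through $\omega_a$. These neurons have $u_j=b_j\Lambda(\omega_a)/\mu_U$. Consequently

$$
V^\top V=\sum_a\frac{\mu_Uc_a}{\Lambda(\omega_a)}z_az_a^\top, \tag{14}
$$

and $\mathcal L(\theta)=Q(c)$, where

$$
Q(c)=\frac1{2N}\sum_i\Big(\sum_ac_a\sigma(\omega_a\cdot\tilde x_i)-y_i\Big)^2+\sum_ac_a\Lambda(\omega_a).
$$

The derivative $\partial_aQ=\Lambda(\omega_a)-\psi(\omega_a)$ vanishes whenever $c_a>0$.

The quadratic $Q$ is strictly convex. Indeed, if $\sum_ac_a\sigma(\omega_a\cdot\tilde x)$ vanishes on the markers, then $c_{a'}=\sum_ac_aT_{a'}(\omega_a)=0$ for every $a'$. Each support therefore carries at most one vector $c$ coming from a critical point in $\mathcal D$, and there are only finitely many such vectors.

**Step 6: the global minimizers.** Let $c^k$ be the coefficient vector of $\phi_k$. At this network, $\psi(\omega_a)=\alpha_a+\rho_k-E_{\phi_k}(\omega_a)$. For $a\in\mathcal A_k$, this equals $P_k(s_k)=\Lambda(\omega_a)$ by (9). For $a\in\mathcal A_l$ with $l\ne k$, condition (6) gives, for large $N$,

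$$
\psi(\omega_a)=P_l(s_l)-\rho_l+\rho_k+\mathcal O(1/N)<P_k(s_l)=\Lambda(\omega_a).
$$

Hence $c^k$ is the unique minimizer of $Q$ on $\{c\ge0\}$. The value $Q(c^k)$ is attained by a network with at most $n$ neurons. Every global minimizer is critical and lies in $\mathcal D$, so for $m\ge n$ it has $c=c^k$. By (14), it has $V^\top V=G_k$.

**Step 7: each peak traps nearby neurons.** Let $\hat w$ and $\hat\omega_a$ be the unit vectors along $w$ and $\omega_a$, and let $\beta$ be the angle between them. Choose $0<\beta_0\le\pi/3$ so that $\beta\le\beta_0$ implies that $w\in\Omega_a$ and that all hats of $T_a$ are positive. In this cone,

$$
g_T=(0,1)-\frac1{H\epsilon}\sum_h(2d_h-1)\tilde\xi_{a,h},\qquad (2d_h-1)\,w\cdot\tilde\xi_{a,h}=|w\cdot\tilde\xi_{a,h}| .
$$

The vectors $\tilde\xi_{a,h}$ span $\omega_a^\perp$. Thus $\frac1H\sum_h|\hat w\cdot\tilde\xi_{a,h}|\ge\kappa'\sin\beta$ for some $\kappa'>0$ independent of $\epsilon$.

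Consider a flow in $\mathcal D$ and a neuron in this cone with $q=u/|w|>0$. The vector $\hat\omega_a-\hat w\cos\beta$ has length $\sin\beta$. Equations (2) and (13) therefore give

$$
\begin{aligned}
\frac d{dt}\cos\beta&=(qg-M\hat w)\cdot(\hat\omega_a-\hat w\cos\beta)
\ge\Big[q\Big(\frac{\lambda_0\kappa'}{5\epsilon}-2\lambda_0\Big)-\|M\|_2\Big]\sin\beta,\\
\dot q&=(1-q^2)\psi(\hat w)-\mu_Uq+q\,\hat w^\top M\hat w,\\
\frac d{dt}|w|&\ge-\|M\|_2|w| .
\end{aligned}
$$

Choose $0<q_0\le1/2$ with $\mu_U^kq_0\le\lambda_0/20$ for all $k$. Since $\psi(\hat w)\ge0.1\lambda_0$, we have $\dot q>0$ whenever $q$ is near $q_0$. For small $\epsilon$, the bracket is at least $1$ whenever $q\ge q_0$. The last inequality keeps $w$ nonzero.

It follows that a neuron starting in the open cone

$$
O_a=\{(u,w):w\ne0,\ \beta<\beta_0,\ u>q_0|w|\}
$$

never leaves it. Its angle satisfies $\dot\beta\le-1$ while $\beta>0$. After finite time, it therefore stays on the ray through $\omega_a$.

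**Step 8: convergence of the flow.** Suppose that $\theta(0)\in\mathcal D$ and that every $O_a$ contains a neuron. The set of limit points is connected and consists of critical points in $\mathcal D$. By Step 5, these have finitely many output vectors on the data, so they share a single coefficient vector $c$. In particular, $\psi_{\theta(t)}(\omega_a)$ converges for every $a$.

Suppose that the limit exceeds $\Lambda(\omega_a)$ for some $a$. Write the trapped neuron as $(u,b\,\omega_a)$ with $u,b>0$, and let $\ell=\sqrt{\omega_a^\top M\omega_a}$. From (2),

$$
\frac d{dt}\big(\ell u+\sqrt{\mu_U}\,|\omega_a|^2b\big)=\big(\psi_{\theta(t)}(\omega_a)-\Lambda(\omega_a)\big)\big(\sqrt{\mu_U}\,u+\ell b\big).
$$

The neuron then grows exponentially, which contradicts boundedness. Hence $\partial_aQ(c)\ge0$ for all $a$, with equality when $c_a>0$. This means that $c=c^k$. Every limit point is thus a global minimizer, and $V^\top V\to G_k$.

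It remains to check the Gaussian initialization. A neuron lies in the open cone $O_a$ with a positive probability that does not depend on the variance. All the cones are therefore occupied with probability tending to one. Also $\mathbb E\,\phi_{\theta(0)}(x)^2\le|\tilde x|^2/m$, and $|\theta(0)|^2\le n+3$ with probability tending to one. So, with probability tending to one, $\mathcal L(\theta(0))-\mathcal L(0)$ is bounded by a constant independent of $F$. For large $F$, this gives $\theta(0)\in\mathcal D$. ∎

### A.3 Proofs of the theorems in Section 2

We use one elementary fact. Let $\mu_1<\dots<\mu_K$ and $\tau_1>\dots>\tau_K$. Set $h_1=0$ and $h_{k+1}=h_k+(\mu_{k+1}-\mu_k)(\tau_k+\tau_{k+1})/2$. Summing the increments between $k$ and $l$ gives

$$
h_l-h_k<(\mu_l-\mu_k)\tau_k\qquad(l\ne k). \tag{15}
$$

**Proof of Theorems 2.3 and 2.5.** Minimizers exist by coercivity, so statement 3 implies statement 2. Statement 2 implies statement 1 by Lemma 2.2.

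Assume statement 1. Use the triples $(\mu_U,\mu_k,\mu_b)$, and put

$$
\lambda_0=\sqrt{\mu_U\mu_b},\qquad \tau_k=\operatorname{tr}G_k,\qquad \Gamma_k=G_k/\tau_k,\qquad \rho_k=\frac{\lambda_0}2+\frac{h_k}{2F}.
$$

Then $F_k=F-h_k\sqrt F/2$. The function $s/P_k(s)$ increases from $0$ to $\infty$, so there is a unique $s_k>0$ with $\mu_Us_kF_k/P_k(s_k)=\tau_k$. As $F\to\infty$,

$$
Fs_k\to\frac{\lambda_0\tau_k}{\mu_U},\qquad P_l(s_k)=\lambda_0+\frac{\mu_l\tau_k}{2F}+o(1/F).
$$

For large $F$, the $s_k$ are therefore distinct, (5) holds, and (6) follows from (15). Proposition A.1 gives statement 3 and Theorem 2.5. ∎

**Proof of Corollary 2.6.** The flows from $\theta(0)$ are uniformly bounded and uniformly Lipschitz. By the facts in Section A.1, they form a compact set under locally uniform convergence. On this set, the continuous functions $\mathcal L(\theta(T))-\min\mathcal L$ decrease to zero as $T\to\infty$. They do so uniformly, by Dini's theorem. By coercivity, for large $T$ all these flows have $\|V(T)^\top V(T)-G_k\|_F\le\delta/2$.

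Stop SGD when it leaves a ball containing $\mathcal D$ in its interior. Until then, each step is $\eta$ times an element of the right-hand side of (2), plus a martingale difference of size $\mathcal O(\eta)$. By Doob's inequality, all partial sums of these differences up to time $T$ are at most $\eta^{1/4}$ with probability tending to one.

If the claim failed, we could select sample paths with $\eta\to0$ that satisfy this noise bound and violate the conclusion. A subsequence of their stopped interpolations converges uniformly, and the limit is a flow up to the limiting stopping time. A flow stays in $\mathcal D$, so eventually these paths are not stopped by time $T$. Their endpoints then converge to the endpoint of a flow, which is a contradiction. ∎

**Proof of Theorem 2.7.** Take $\lambda_0=\mu$, $\mu_k=\mu+k/F$ and $s_k=(K+1-k)/F$. With a shared coefficient, $P_l(s_k)=\mu_l\tau_k$, where $\tau_k=\sqrt{1+s_k}$ is strictly decreasing. Put $\rho_k=\mu/2+h_k$. Then (5) holds because $h_k=\mathcal O(1/F)$, and (6) is (15). Proposition A.1 applies. ∎

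### A.4 Proofs for Section 3

**Proof of Lemma 3.1.** By Carathéodory's theorem, the $N$ training outputs of any measure are reproduced by at most $N+1$ atoms with no larger total mass. Hence $\min\mathcal L=\min J$ when $m>N$.

Given a global minimizer, put $\nu=\sum_{w_j\ne0}u_j\Lambda(w_j)\delta_{w_j/\Lambda(w_j)}$. Since $J(\nu)\le\mathcal L(\theta)$, the measure $\nu$ minimizes $J$, and its atoms do not cancel. Lemma 2.1 gives $|u_j|=\Lambda(w_j)/\mu_U$, so $G(\nu)=V^\top V$.

For the second claim, comparison with the zero measure bounds $\|\nu_i\|$. Pass to a weak-* limit $\nu$. On bounded sets, the loss terms are weak-* continuous and converge uniformly, while the norm is lower semicontinuous. Thus $\nu$ is a minimizer of the limit problem, and $\|\nu_i\|\to\|\nu\|$. Every weak-* limit of $|\nu_i|$ dominates $|\nu|$ and has the same mass, so it equals $|\nu|$. Therefore $G(\nu_i)\to G(\nu)$. ∎

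**Proof of Lemma 3.2.** Minimizers exist by weak-* compactness. By strict convexity of the loss in $\phi_\nu$, they all represent the same function $\phi^*$ on $\{x_1=0\}$. By symmetry, $\phi^*$ is radial there.

Let $\psi(w)=\mathbb E(y-\phi^*)\sigma(w\cdot\tilde x)$. Optimality gives $|\psi|\le\Lambda$, with $\psi=\pm1$ on the support of $\nu^\pm$. The function $\psi$ does not depend on the first coordinate of $v$, while $\Lambda$ strictly increases with its absolute value. This coordinate therefore vanishes on the support of every minimizer.

For $w\in\Sigma$, radial symmetry gives

$$
|\psi(w)-\psi(-w)|=|b\,\psi(0,1)|\le|b|\sqrt{\mu_U\mu_b}\le1 .
$$

So we cannot have both $w\in\operatorname{supp}\nu^+$ and $-w\in\operatorname{supp}\nu^-$. Writing $\check\nu$ for the reflection of $\nu$, we obtain $|\nu+\check\nu|=|\nu|+|\check\nu|$, and hence

$$
G(\nu)=\frac{\mu_U}2\int vv^\top d|\nu+\check\nu| . \tag{16}
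$$

Let $\chi$ be the difference of two minimizers. By homogeneity, $\int\sigma(v\cdot x+bs)\,d\chi=0$ whenever $x_1=0$ and $s\ge0$. The even function $\int|v\cdot x+bs|\,d\chi$ is therefore linear on $\{s\ge0\}$, and so it is a multiple of $|s|$.

An even signed measure on a sphere is determined by its cosine transform $\xi\mapsto\int|w\cdot\xi|\,d\chi(w)$ (Schneider, 2014, Section 3.5). The same holds on an ellipsoid, by a linear change of variables. Thus $\chi+\check\chi$ is supported on $\{v=0\}$. By (16), all minimizers have the same matrix $G(\nu)$. Orthogonal maps of the last $n-1$ coordinates preserve the set of minimizers, so this matrix is $c\operatorname{diag}(0,I_{n-1})$.

If $c=0$, then $\phi^*$ is constant. The optimal constant is $(\mathbb Ey-\sqrt{\mu_U\mu_b})_+$, where $\mathbb Ey=1/\sqrt{2\pi}$. Take $w=(v,0)$ with $v$ a unit vector whose first coordinate is zero. Then $\psi(w)$ is the right-hand side of (4) and $\Lambda(w)$ is its left-hand side. This contradicts $|\psi|\le\Lambda$. ∎

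**Proof of Theorem 3.3.** The moments of (3) are continuous in $\varsigma$, uniformly on $\Sigma$. The empirical moments converge to them uniformly in probability, by the uniform law of large numbers for a continuous family with a compact index set and an integrable envelope.

By Lemmas 3.1 and 3.2, the moments at $\varsigma=0$ have a neighborhood in which every minimizer satisfies $\operatorname{tr}G(\nu)/\|G(\nu)\|_2\ge n-1-\delta$. This proves the first statement.

For the second, put $\lambda=\sqrt{\mu_U\mu_V}$. The teacher $\sigma(x_1)/\varsigma$ can be represented with zero loss and penalty $\lambda/\varsigma$. The penalty of any network is at least $\lambda\|U\|\|V\|_F$. Every global minimizer therefore has training loss at most $\lambda/\varsigma$, and

$$
\sum_j|u_j|\Lambda(w_j)\le\lambda/\varsigma,\qquad \|U\|\,\|V\|_F\le1/\varsigma .
$$

By the first bound and uniform convergence of the moments, all global minimizers have population loss at most $2\lambda/\varsigma$ with probability tending to one.

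If $V=0$ or $r_s(V)>1+\delta$, the Lipschitz constant of $\phi_\theta$ is at most $\|U\|\|V\|_2\le1/(\varsigma\sqrt{1+\delta})$. The functions with this Lipschitz bound form a closed set in $L^2$ of the input distribution. This set does not contain the teacher, whose Lipschitz constant is $1/\varsigma$. Its distance from the teacher is therefore positive and independent of the coefficients. For small $\lambda$, this contradicts the bound on the population loss. ∎
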